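# THE LAST EXIT OF AVERAGED STOCHASTIC APPROXIMATION ALGORITHMS FROM THE ITERATED LOGARITHM ELLIPSOID

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last time at which an averaged stochastic approximation algorithm lies outside a fixed dilation of the ellipsoid given by the compact law of the iterated logarithm. Under moment and stability conditions, and for a noise which is i.i.d. up to a small martingale term, the tail of this time has a transition at stepsizes of order $\ln\ln n/n$. Larger stepsizes give the tail of the sample mean, smaller ones give an infinitely heavier tail, and critical ones multiply it by a constant of Pickands type. We compute this constant when the differential of the mean field is scalar. It can be as small as $0.558\ldots$, so that the averaged algorithm can outperform the sample mean. In the linear Gaussian Robbins–Monro model, in any dimension, no procedure has a local minimax constant below $1/2$.

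2020 *Mathematics Subject Classification:* 62L20, 60F15, 60G70.

*Key words:* Stochastic approximation, averaging, last exit time, Pickands constant.

## 1. Introduction

The algorithms of Robbins and Monro [18] and of Kiefer and Wolfowitz [9] look for the zero $z^*$ of a function $h:\mathbb R^d\to\mathbb R^d$ known only through noisy data. Together with their averages, both can be written as

$$Z_n=Z_{n-1}+\gamma_n\left[h(Z_{n-1})+R_n+c_n^{-1}\varepsilon_n\right],\tag{1}$$

$$Y_n=(1-\beta_n)Y_{n-1}+\beta_nZ_n,\qquad \beta_n=\frac{c_n^2}{s_n},\qquad s_n=\sum_{k=1}^nc_k^2 .\tag{2}$$

Here $(\varepsilon_n)$ is a noise with limiting covariance $\Gamma$, $(R_n)$ is a bias, and $(c_n)$ varies regularly with exponent $-\tau$. The Robbins–Monro case is $c_n=1$, $R_n=0$. We write $H$ for the differential of $h$ at $z^*$, and $\Sigma=H^{-1}\Gamma[H^{-1}]^\top$.

Averaging makes $\sqrt{s_n}(Y_n-z^*)$ asymptotically normal with covariance $\Sigma$; see Ruppert [19], Polyak and Juditsky [17], Dippon and Renz [3], and Mokkadem and Pelletier [12]. Pelletier [14] proved a law of the iterated logarithm for the averaged Robbins–Monro algorithm, and Mokkadem and Pelletier [13] obtained its compact multivariate form for (1)–(2). When the bias is negligible, their theorem identifies the limit set of $\sqrt{s_n/(2\ln\ln n)}\,(Y_n-z^*)$ as the ellipsoid $\mathcal E=\{w\,;\ w^\top\Sigma^{-1}w\le1\}$. More recently, Xie et al. [22] gave almost sure Gaussian approximations of the averaged Robbins–Monro algorithm for $\gamma_n=\gamma_1n^{-\alpha}$, $\alpha<1$, and deduced asymptotic confidence sequences. In all these results, the averaged algorithm reproduces the limiting behaviour of a sample mean, and the stepsize leaves no trace in the limit.

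For $b>1$, the compact law says that there is a last time $N$ at which the normalized error lies outside $b\mathcal E$. We ask how large $N$ is, and whether it depends on the stepsize. For one-dimensional Brownian motion, the tail of such times was found by Strassen [20]. For the last exit from a small ball of fixed radius, Hjort and Fenstad [8] showed that the limit law is determined by the asymptotic covariance, which makes maximum likelihood optimal.

The answer for $b\mathcal E$ is different. It depends on the separation of the two time scales, measured by

$$\kappa=\lim_{n\to\infty}\frac{\gamma_n}{\beta_n\ln\ln n}.$$

Let $p_n$ denote the equivalent of $\mathbb P(N\ge n)$ for the sample mean. Under the assumptions of Section 2, we prove that $\mathbb P(N\ge n)/p_n$ tends to $1$ if $\kappa=\infty$, to $\infty$ if $\kappa=0$, and to a constant $\mathcal K$ otherwise. The stepsizes of [13] and [22] all have $\kappa=\infty$. When $H=-\lambda I$ and $x^2=b^2/(\kappa\lambda)$, we find

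$$\mathcal K=F(x):=\exp\Big\{x^2+\zeta(\tfrac12)\,x-\sum_{j\ge1}\Big[\frac{x}{\sqrt j}-2\operatorname{arsinh}\frac{x}{2\sqrt j}\Big]\Big\},\tag{3}$$

where $\zeta$ is Riemann's function and $\zeta(1/2)=-1.4603\ldots$ In particular $F(\sqrt{2/3})=0.558\ldots$ Thus, even for estimating a Gaussian mean, a suitably tuned averaged algorithm has a lighter last exit tail than the sample mean. Informally, the algorithm is a smoothed version of the sample mean. The smoothing adds a little variance, but it also removes short excursions.

We also show that, in the linear Gaussian Robbins–Monro model, no procedure can bring the constant below $1/2$ uniformly over an open set of parameters. Farrell [5] and Duchi and Haque [4] proved that the factor $\ln\ln n$ in the radius is unavoidable. Our bounds determine the best probability at a given radius to within 12%, in every dimension.

The proof of the tail equivalent adapts the double sum method of Pickands [15] (see Piterbarg [16]). In the scalar case, $\mathcal K$ is, up to an explicit factor, one of the generalized Pickands constants of Dębicki [2]. We compute it from the solution of the fluid model of Anick, Mitra and Sondhi [1], whose diffusion limit was analysed by Knessl and Morrison [10]. The number $\zeta(1/2)$ already occurs in the work of Marshall and Watson [11] on the integrated Ornstein–Uhlenbeck process.

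Section 2 states the results, Section 3 applies them to the two classical algorithms, and Section 4 contains the proofs.

## 2. Assumptions and main results

As in [13], a positive sequence $(w_n)$ belongs to $\mathcal{GS}(a)$ if $n(1-w_{n-1}/w_n)\to a$. We assume that the following conditions hold for some $\nu>1$, $\delta_0\in]0,1[$ and $C<\infty$.

**(A1)** $\|h(z)-H(z-z^*)\|\le C\|z-z^*\|^\nu$ for all $z$, and the eigenvalues of $H$ have negative real parts.

**(A2)** $(c_n)\in\mathcal{GS}(-\tau)$ with $\tau\in[0,1/2[$. This implies $n\beta_n\to1-2\tau$.

**(A3)** $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $\alpha\in]1/2+\tau,1]$, $n\gamma_n\to\infty$, and $\kappa$ exists in $[0,\infty]$.

**(A4)** $\mathbb E\|Z_n-z^*\|^\nu\le C(n+1)^{\tau-1/2-\delta_0}$ for $n\ge0$.

**(A5)** $\mathbb E\|R_n-\rho_n\|\le Cn^{\tau-1/2-\delta_0}$ for a nonrandom sequence $(\rho_n)$.

**(A6)** $\varepsilon_n=\xi_n+\xi_n'$. The $\xi_n$ are i.i.d. and centred, with positive definite covariance $\Gamma$ and a finite moment of some order $p>2$. The $\xi'_n$ are martingale differences with $\mathbb E\|\xi_n'\|^2\le Cn^{-\delta_0}$.

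Since we estimate probabilities, (A4)–(A6) are quantitative, unlike the almost sure conditions of [13]. They are checked in Section 3.

Let $\mu_n$ be the weighted average (2) of the nonrandom sequence given by $z_0=0$ and $z_n=z_{n-1}+\gamma_n(Hz_{n-1}+\rho_n)$. Thus $\mu_n=0$ when $(\rho_n)=0$. Fix $b>1$, and set $\phi_n=b\sqrt{2\ln\ln n}$,

$$N(Y)=\sup\left\{n\ge3\,;\ \sqrt{s_n}\,\|\Sigma^{-1/2}(Y_n-z^*-\mu_n)\|>\phi_n\right\},$$

$$p_n=\frac{(1-2\tau)\,b^d}{(b^2-1)\,(d/2-1)!}\;\frac{(\ln\ln n)^{d/2}}{(\ln n)^{b^2-1}} .$$

Here $\sup\emptyset=0$, and the factorial is defined by Euler's function.

Let $B$ be a two-sided standard Brownian motion in $\mathbb R^d$, and let $\omega$ be an independent uniform point of the unit sphere. For a matrix $M$ whose eigenvalues have positive real parts, set $\Delta_r=\int_{-\infty}^re^{-(r-t)M}dB_t$ and

$$\mathcal H_M(T)=\mathbb E\sup_{0\le r\le T}\exp\Big\{\omega^\top(B_r-\Delta_r-B_T)-\frac{T-r}2\Big\},\qquad \mathcal K(M)=\lim_{T\to\infty}\frac{2\mathcal H_M(T)}T.\tag{4}$$

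The limit exists and is finite because $\mathcal H_M$ is locally bounded and subadditive. To see the latter, split $[0,T+T']$ at $T$. The first supremum acquires an independent factor of mean one, and stationarity applies to the second.

Finally, set $A=-\Sigma^{-1/2}H\Sigma^{1/2}$.

**Theorem 1.** *Let $(Y_n)$ be defined by* (1)–(2), *and assume* (A1)–(A6).

1) *If $\kappa=\infty$, then $\mathbb P(N(Y)\ge n)/p_n\to1$.*

2) *If $0<\kappa<\infty$, then $\mathbb P(N(Y)\ge n)/p_n\to\mathcal K\big(\kappa A/(2b^2)\big)\in[1/2,\infty[$.*

3) *If $\kappa=0$, then $\mathbb P(N(Y)\ge n)/p_n\to\infty$.*

**Remark 1.** The conclusion of Part 1 also holds for the weighted sample mean $z^*+\mu_n-H^{-1}s_n^{-1}\sum_{k\le n}c_k\xi_k$ (see Section 4.1).

**Theorem 2.** *Let $F$ be defined by* (3).

1) *For $m>0$, $\mathcal K(mI)=F(1/\sqrt{2m})$.*

2) *If $M$ is symmetric with eigenvalues in $[m_-,m_+]\subset\,]0,\infty[$, then*
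$$\mathcal K(M)\le\exp\Big\{\frac1{2m_-}+\frac{\zeta(1/2)}{\sqrt{2m_+}}\Big\}.$$

For $x\le2$, the series in (3) equals the alternating series $\zeta(\frac32)\frac{x^3}{24}-\zeta(\frac52)\frac{3x^5}{640}+\zeta(\frac72)\frac{5x^7}{7168}-\cdots$. Its first three terms give
$$F_*:=F(\sqrt{2/3})\in\,]0.558,0.559[.$$
The matrix $A$ is symmetric whenever $H\Gamma$ is, and $\zeta(1/2)^2>2$. The two theorems therefore give the following.

**Corollary 1.** *Assume* (A1)–(A6), *and that $H\Gamma$ is symmetric. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $-H$. If $b^2\lambda_+/(2\lambda_-^2)\le\kappa<\infty$, then $\lim\mathbb P(N(Y)\ge n)/p_n<1$. If $H=-\lambda I$ and $\kappa=3b^2/(2\lambda)$, this limit equals $F_*$.*

One more recursion, which uses neither $H$ nor $\Gamma$, gives the constant $F_*$ without any symmetry.

**Corollary 2.** *Assume* (A1)–(A6) *with $\alpha<1$ and $(\rho_n)=0$. Set $Z_0'=Z_0$,*
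$$\gamma_n'=\frac{3b^2(1-2\tau)\ln\ln(n+2)}{2n},\qquad Z_n'=Z_{n-1}'+\gamma_n'(Z_n-Z_{n-1}'),$$
*and $Y_n'=(1-\beta_n)Y_{n-1}'+\beta_nZ_n'$. Then $\mathbb P(N(Y')\ge n)/p_n\to F_*$.*

**Remark 2.** Since $p_n$ varies regularly in $\ln n$ with exponent $1-b^2$, multiplying the tail by $\mathcal K$ raises the $(1-\epsilon)$-quantile of $N$ to the power $\mathcal K^{1/(b^2-1)}+o(1)$ as $\epsilon\to0$. For $b^2=2$, Corollary 2 replaces the quantile $n_\epsilon$ of the usual averaged algorithm by $n_\epsilon^{F_*+o(1)}$. These statements are asymptotic, and we give no finite sample bounds.

For the lower bound, take $c_n=1$ and $\mu_n=0$. A query at $z$ returns $H(z-\theta)$ plus an independent $\mathcal N(0,\Gamma)$ noise, where $H$ and $\Gamma$ are known and $z^*=\theta$ is not. A *procedure* chooses its queries sequentially, possibly at random, and outputs $\hat\theta_n$ after $n$ of them.

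**Theorem 3.** *In this model, for every nonempty open set $O\subset\mathbb R^d$,*
$$\liminf_{n\to\infty}\ p_n^{-1}\inf_{\hat\theta}\ \sup_{\theta\in O}\ \mathbb P_\theta\big(N(\hat\theta)\ge n\big)\ge\frac12 .$$

Note that $F_*<1.12\times\frac12$. We do not identify the exact minimax constant.

## 3. Applications to the averaged Robbins–Monro and Kiefer–Wolfowitz algorithms

In this section $Z_0$ is nonrandom, and $v_n=\mathbb E\|Z_n-z^*\|^2$.

### 3.1. Averaged Robbins–Monro algorithm

Let $Z_n=Z_{n-1}+\gamma_nW(Z_{n-1},X_n)$ with $(X_n)$ i.i.d., let $h(z)=\mathbb EW(z,X_1)$, and let $Y_n=n^{-1}\sum_{k\le n}Z_k$. We make two assumptions.

**(H1)** $h$ is $C^2$ near its zero $z^*$, and $(z-z^*)^\top h(z)\le-c\|z-z^*\|^2$ for some $c>0$ and all $z$.

**(H2)** $\mathbb E\|W(z,X_1)-W(z^*,X_1)\|^2\le C\|z-z^*\|^2$ for all $z$. The vector $W(z^*,X_1)$ has a positive definite covariance $\Gamma$ and a moment of order $p>2$.

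Since $h$ has linear growth, (A1) holds with $\nu=2$. Under (A3), expanding the square gives $v_n\le(1-c\gamma_n)v_{n-1}+C\gamma_n^2$ for large $n$, whence $v_n=O(\gamma_n)$. This yields (A4), and also (A6) with $\xi_n=W(z^*,X_n)$.

**Corollary 3.** *Under* (H1), (H2) *and* (A3), *Theorem 1 holds with $\tau=0$, $\mu_n=0$ and $\kappa=\lim n\gamma_n/\ln\ln n$.*

When $W$ is the score of a regular, correctly specified model, $\Gamma=-H$, so the symmetry condition of Corollary 1 holds. When $W(z,X)=X-z$, the stepsize $\gamma_n=3b^2\ln\ln(n+2)/(2n)$ gives the constant $F_*$, against $1$ for the sample mean of the $X_k$.

### 3.2. Averaged Kiefer–Wolfowitz algorithm

Now $h=\nabla f$, and the bracket in (1) is the vector of central differences, with span $c_n$, of noisy values of $f$.

**(H3)** $f$ is $C^4$, its derivatives of orders 2, 3 and 4 are bounded, and $D^2f\le-cI$ for some $c>0$.

**(H4)** The observation errors are additive, i.i.d. and centred, with variance $\sigma^2>0$ and a moment of order $p>2$.

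Here $\Gamma=\sigma^2I/2$ and $\|R_n\|\le Cc_n^2$. Under (A2) and (A3), for large $n$,
$$v_n\le(1-c\gamma_n)v_{n-1}+C\gamma_n(c_n^4+\gamma_nc_n^{-2}),$$
so that $v_n=O(c_n^4+\gamma_nc_n^{-2})$. With $\rho_n=\frac{c_n^2}6\{\partial_i^3f(z^*)\}_{1\le i\le d}$, Taylor's formula gives $\mathbb E\|R_n-\rho_n\|\le Cc_n^2(c_n+\sqrt{v_{n-1}})$. Hence (A4) and (A5) hold with $\nu=2$ as soon as $\tau\ge1/6$.

**Corollary 4.** *Under* (H3), (H4), (A2) *with $\tau\ge1/6$, and* (A3), *Theorem 1 and Corollary 1 hold. If $\tau>1/6$, one may take $\mu_n=0$.*

## 4. Proofs

The letters $c,C$ denote positive constants, and $\|\cdot\|_2$ is the $L^2$-norm. Let $(\eta_k)$ be i.i.d. $\mathcal N(0,I)$ vectors, and set
$$\bar\eta_k=s_k^{-1}\sum_{j\le k}c_j\eta_j,\qquad U_k=\sqrt{s_k}\,\bar\eta_k .$$
Let $\mathcal G_k$ be generated by the differences $\eta_j/c_j-\eta_1/c_1$, $j\le k$, and by an auxiliary variable independent of $(\eta_j)$. A computation of covariances shows two facts:

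- $U_k$ is $\mathcal N(0,I)$-distributed and independent of $\mathcal G_k$;
- $\bar\eta_{k+1}-\bar\eta_k$ is $\mathcal G_{k+1}$-measurable and independent of $\mathcal G_k$, with covariance $(s_k^{-1}-s_{k+1}^{-1})I$.

For a $(\mathcal G_k)$-adapted sequence $D=(D_k)$ and $\delta\in\mathbb R$, set
$$E_k=\big\{\|U_k-D_k/\phi_k\|>\phi_k+\delta/\phi_k\big\},\qquad\Pi_n(D,\delta)=\mathbb P\Big(\bigcup_{k\ge n}E_k\Big).$$

Near time $n$ we use the local coordinates
$$t_{n,k}=\phi_n^2\Big(1-\frac{s_n}{s_k}\Big),\qquad B_{n,k}=\phi_n\sqrt{s_n}\,(\bar\eta_k-\bar\eta_n),\qquad n(r)=\max\{k\,;\ t_{n,k}\le r\}.$$
Then $(B_{n,k})_{k\ge n}$ is distributed as a Brownian motion sampled at the times $t_{n,k}$, whose mesh tends to zero. With $n'=n(T)$ and $\omega$ independent of everything else, set
$$\mathcal H_n(D,T)=\mathbb E\max_{n\le k\le n'}\exp\Big\{\omega^\top(B_{n,k}-D_k-B_{n,n'})-\frac{t_{n,n'}-t_{n,k}}2\Big\}.$$
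We shall use the moment condition
$$\sup_{k\ge n}\ \mathbb E\exp\Big(3\max_{k\le j\le k(2)}\|D_j\|\Big)\le C_0.\tag{5}$$

The Gaussian version of the algorithm is
$$Z_0^*=\eta_1/c_1,\qquad Z_k^*=Z_{k-1}^*+\gamma_kA(\eta_k/c_k-Z_{k-1}^*),\qquad Y_n^*=s_n^{-1}\sum_{k\le n}c_k^2Z_k^* .$$
We set $D_n^*=\phi_n\sqrt{s_n}(\bar\eta_n-Y_n^*)$, so that $\sqrt{s_n}\,Y_n^*=U_n-D_n^*/\phi_n$.

**Lemma 1.** *Assume* (A1)–(A6). *On an enlarged space, one can choose $(\eta_k)$, a number $a<1/2-\tau$ and an integrable variable $K$ such that, for all $n$,*
$$s_n\|\Sigma^{-1/2}(Y_n-z^*-\mu_n)-Y_n^*\|\le Kn^a .$$

**Lemma 2.** *Assume* (A1)–(A3). *The sequence $D^*$ is adapted and centred Gaussian, and $\|D_n^*\|_2^2\asymp\phi_n^2\beta_n/\gamma_n$. If $\kappa>0$, it satisfies* (5) *for some $C_0$ and all large $n$, and $\mathcal H_n(D^*,T)\to\mathcal H_M(T)$ with $M=\kappa A/(2b^2)$. When $\kappa=\infty$, $\Delta$ is to be replaced by $0$ in* (4).

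**Lemma 3.** *Assume* (A2).

1) *Fix $\delta$ and $C_0$. There exist numbers $\epsilon_T\to0$ such that, for each integer $T\ge1$,*
$$\frac{2e^{-\delta}}T\inf_{k\ge n}\mathcal H_k(D,T)-\epsilon_T-o(1)\le\frac{\Pi_n(D,\delta)}{p_n}\le\frac{2e^{-\delta}}T\sup_{k\ge n}\mathcal H_k(D,T)+o(1)$$
*as $n\to\infty$, uniformly over the adapted sequences satisfying* (5).

2) *If $D$ is adapted and centred Gaussian, and $\|D_k\|_2\to\infty$, then $\Pi_n(D,1)/p_n\to\infty$.*

**Lemma 4.** *Assume* (A2). *For each $T$, $\mathcal H_n(D,T)\ge T/4-o(1)$, uniformly over all adapted sequences $D$.*

Theorem 1 and Corollary 2 are deduced from these lemmas in Section 4.1, and Theorem 3 in Section 4.2. The lemmas are proved in Sections 4.3–4.6, and Theorem 2 in Section 4.7.

### 4.1. Proof of Theorem 1 and Corollary 2

Let $\delta>0$. By Markov's inequality, the probability that $\phi_kKk^a/\sqrt{s_k}>\delta$ for some $k\ge n$ is $O(n^{-c})=o(p_n)$. Lemma 1 thus gives
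$$\Pi_n(D^*,\delta)-o(p_n)\le\mathbb P(N(Y)\ge n)\le\Pi_n(D^*,-\delta)+o(p_n).$$

If $\kappa=0$, then $\|D_n^*\|_2\to\infty$, and Part 3 follows from Part 2 of Lemma 3.

If $\kappa>0$, we apply Lemma 2 and Part 1 of Lemma 3, and let successively $n\to\infty$, $T\to\infty$ and $\delta\to0$. This gives Part 2, the bound $\mathcal K\ge1/2$ coming from Lemma 4. It also gives Part 1. Indeed, when $\Delta=0$, time reversal and Girsanov's formula show that the expectation in (4) equals, for a real Brownian motion $B$,
$$\mathbb E\sup_{r\le T}e^{B_r-r/2}=1+\mathbb E\sup_{r\le T}(B_r+r/2)\sim T/2.$$
Remark 1 follows in the same way, with $D=0$ and the coupling of Section 4.3.

For Corollary 2, Lemma 2 shows that the Gaussian vector $s_n(\bar\eta_n-Y_n^*)$ has $L^2$-norm $O(c_n\gamma_n^{-1/2})$. As $\alpha<1$, we deduce that $\sup_nn^{-a}s_n\|\bar\eta_n-Y_n^*\|$ is integrable for some $a<1/2-\tau$. By Lemma 1, the vectors $u_k=\Sigma^{-1/2}(Z_k-z^*)-\eta_k/c_k$ then satisfy $\|\sum_{k\le n}c_k^2u_k\|\le Kn^a$, with $K$ integrable and $0<a<1/2-\tau$.

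We apply the estimate (8) below with $(I,\gamma_n')$ in place of $(A,\gamma_n)$. It shows that Lemma 1 holds for $Y'$ and the corresponding Gaussian algorithm. The preceding argument, with $M=\frac34I$, and Theorem 2 give the limit $F_*$. ∎

### 4.2. Proof of Theorem 3

Here $s_k=k$. We first show that, for $\delta>0$,
$$\liminf_{n\to\infty}\ \inf_D\ \Pi_n(D,\delta)/p_n\ge e^{-2\delta}/2,\tag{6}$$
where the infimum is over all adapted sequences, with no moment condition.

Set $k_0=n$ and $k_{i+1}=k_i(\delta)$. Let $\tilde D_{k_i}$ be the projection of $D_{k_i}$ on the ball of radius $L$. Extend $\tilde D$ by keeping $\bar\eta_k-\tilde D_k/(\phi_k\sqrt k)$ constant for $k_i\le k<k_{i+1}$. Then $\tilde D$ is adapted. It is a bounded term plus a Gaussian increment over a local time at most $\delta$, so it satisfies (5) with a constant independent of $D$. Lemmas 3 and 4 give, uniformly in $D$,
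$$\Pi_n(\tilde D,2\delta)\ge(e^{-2\delta}/2-o(1))\,p_n .$$

For $k_i\le k<k_{i+1}$ we have $\sqrt{k_i/k}\ge1-(\delta/2+o(1))\phi_{k_i}^{-2}$. An exit for $(\tilde D,2\delta)$ at time $k$ therefore implies an exit for $(\tilde D,\delta)$ at time $k_i$.

Suppose that there is no exit for $(D,\delta)$ at that time. Dropping the index $k_i$, we then have $\|D\|>L$ and, with $u=D/\|D\|$,
$$\|U-Lu/\phi\|>\phi+\delta/\phi\ge\big\|U-\|D\|u/\phi\big\|.$$
Comparing the two norms gives $u^\top U>L/\phi$. The first inequality then yields $\|U\|^2>\phi^2+L\,u^\top U/\phi$, and hence
$$\|U\|^2>\phi^2+L\,|u^\top U|/\|U\|.$$
Since $U$ is independent of $u$, this event has probability $(\chi_L+o(1))\,\mathbb P(\|U\|>\phi)$. Here $\chi_L=\mathbb E\exp(-L|u^\top\omega|/2)$ does not depend on $u$, and tends to $0$ as $L\to\infty$. By (10) below, the sum of these probabilities over $i$ is $(2\chi_L/\delta+o(1))p_n$. Letting $L\to\infty$ proves (6).

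We pass to arbitrary procedures by the usual Bayesian reduction to the equivariant case. Fix $\theta_0\in O$, and set $n_0=\lceil\sqrt n\rceil$ and $\theta=\theta_0-\Sigma^{1/2}\bar\eta_{n_0}$. Take $-H\Sigma^{1/2}\eta_{n_0+j}$ as the $j$-th noise. These noises are i.i.d. $\mathcal N(0,\Gamma)$ and independent of $\theta$. The answer to the $j$-th query $z$ is
$$H(z-\theta_0)-H\Sigma^{1/2}(\eta_{n_0+j}-\bar\eta_{n_0}).$$
By induction, $\hat\theta_j$ is $\mathcal G_k$-measurable for $k=n_0+j$. Hence
$$\sqrt k\,\Sigma^{-1/2}(\hat\theta_j-\theta)=U_k-D_k/\phi_k$$
for an adapted sequence $D$.

For $n$ large and all $j\ge n$, we have $(\phi_k+\delta/\phi_k)/\sqrt k\ge\phi_j/\sqrt j$. Therefore
$$\sup_{\theta'\in O}\mathbb P_{\theta'}(N(\hat\theta)\ge n)\ge\Pi_{n+n_0}(D,\delta)-\mathbb P(\theta\notin O).$$
The last term is $O(e^{-c\sqrt n})$, and $p_{n+n_0}\sim p_n$. It remains to apply (6) and let $\delta\to0$. ∎

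### 4.3. Proof of Lemma 1

Set $\Phi_{k,j}=\prod_{i=j+1}^k(I-\gamma_iA)$. In a suitable Euclidean norm, $\|I-\gamma A\|\le1-2c\gamma$ for small $\gamma$. As $k\gamma_k\to\infty$, every $\mathcal{GS}$ sequence $(w_k)$ therefore satisfies, for $1\le j\le k$,
$$\|\Phi_{k,j}\|\,w_j\le Cw_k\,e_{k,j},\qquad\text{where } e_{k,j}=\exp\Big(-c\sum_{i=j+1}^k\gamma_i\Big).\tag{7}$$
The sums $\sum_{j\le k}\gamma_je_{k,j}$ and $\sum_{k\ge j}\gamma_ke_{k,j}$ are bounded.

Consider any recursion $x_k=x_{k-1}+\gamma_kA(u_k-x_{k-1})$, and set $\sigma_k=\sum_{i\le k}c_i^2u_i$. We claim that, for $a>0$,
$$\sup_nn^{-a}\Big\|\sum_{k\le n}c_k^2x_k\Big\|\le CK_0,\qquad\text{where }K_0=\|x_0\|+\sup_kk^{-a}\|\sigma_k\|.\tag{8}$$
Set $g_k=c_k^2/\gamma_k$ and $\tilde x_k=x_k-g_k^{-1}A\sigma_k$. For $k\ge2$,
$$\tilde x_k=(I-\gamma_kA)\tilde x_{k-1}+\big[g_{k-1}^{-1}(I-\gamma_kA)-g_k^{-1}I\big]A\sigma_{k-1}.$$
The bracket is $O(\gamma_k/g_k)$, so (7) gives $\|x_k\|\le CK_0k^a/g_k$.

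Now set $G_k=g_kA^{-1}-c_k^2I$. Then $c_k^2(u_k-x_k)=G_k(x_k-x_{k-1})$, and summation by parts yields
$$\sum_{k\le n}c_k^2(u_k-x_k)=G_nx_n-\sum_{k=1}^{n-1}(G_{k+1}-G_k)x_k-G_1x_0.\tag{9}$$
Since $\|G_k\|\le Cg_k$ and $\|G_{k+1}-G_k\|\le Cg_k/k$, (8) follows.

The vectors $\tilde\xi_k=-\Sigma^{-1/2}H^{-1}\xi_k$ are i.i.d. and centred, with covariance $I$ and a moment of order $p>2$. By Götze and Zaitsev [7], $n$ such vectors can be coupled with i.i.d. $\mathcal N(0,I)$ vectors in such a way that
$$\mathbb E\max_{k\le n}\Big\|\sum_{i\le k}(\tilde\xi_i-\eta_i)\Big\|^p\le Cn,$$
where $C$ does not depend on $n$. We use this coupling independently on dyadic blocks.

We apply (8) to $x_k=\Sigma^{-1/2}(Z_k-z^*-z_k)-Z_k^*$. For this sequence $u_k=u_k'+u_k''/c_k$, with
$$u_k'=-\Sigma^{-1/2}H^{-1}\big[h(Z_{k-1})-H(Z_{k-1}-z^*)+R_k-\rho_k\big],$$
$$u_k''=\tilde\xi_k-\eta_k-\Sigma^{-1/2}H^{-1}\xi_k'.$$
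By (A1), (A4) and (A5), $\sum_kk^{-a}c_k^2\,\mathbb E\|u_k'\|<\infty$ for $a>1/2-\tau-\delta_0$.

By the coupling and Doob's inequality on dyadic blocks, $K_1=\sup_kk^{-a'}\|\sum_{i\le k}u_i''\|$ is integrable for some $a'\in]\tau,1/2[$. Summation by parts gives $\|\sum_{i\le k}c_iu_i''\|\le CK_1k^{a'}c_k$. Thus $K_0$ is integrable when $a<1/2-\tau$ is close enough to $1/2-\tau$. ∎

### 4.4. Proof of Lemma 2

Adding the same vector to all the $\eta_j/c_j$ adds it to both $\bar\eta_n$ and $Y_n^*$. Hence $D_n^*$ is $\mathcal G_n$-measurable. It is clearly centred Gaussian.

Write $c_kZ_k^*=\sum_{j\le k}\Lambda_{k,j}\eta_j$, where $\Lambda_{k,1}=(c_k/c_1)\Phi_{k,1}$ and $\Lambda_{k,j}=(c_k/c_j)\gamma_j\Phi_{k,j}A$ for $j\ge2$. By (7), $\|\Lambda_{k,j}\|\le C\min(\gamma_j,\gamma_k)e_{k,j}$. It follows that $\|c_kZ_k^*\|_2^2\le C\gamma_k$, and the terms with $k-j\le c/\gamma_k$ give a matching lower bound.

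The array $(\|\Lambda_{k,j}\|)$ has bounded row and column sums. Schur's test therefore gives, for nonrandom matrices $W_k$,
$$\Big\|\sum_kW_k\,c_kZ_k^*\Big\|_2^2\le C\sum_k\|W_k\|^2 .$$

Set $P_n=s_n(\bar\eta_n-Y_n^*)=\sum_{k\le n}c_k^2(\eta_k/c_k-Z_k^*)$. The last inequality first shows that $\|P_k-P_j\|_2^2\le C|s_k-s_j|$. It also shows that, when (9) is applied to $Z^*$, the sum on the right has squared norm at most
$$C\sum_{k\le n}\frac{c_k^2}{(k\gamma_k)^2}=O\Big(\frac{c_n^2}{n\gamma_n^2}\Big)=o\Big(\frac{c_n^2}{\gamma_n}\Big),$$
where we used $\alpha>1/2+\tau$. Since $c_n^2/\gamma_n\to\infty$, we get
$$\|P_n-g_nA^{-1}Z_n^*\|_2=o(c_n\gamma_n^{-1/2}).$$
As $D_n^*=\phi_nP_n/\sqrt{s_n}$, this proves that $\|D_n^*\|_2^2\asymp\phi_n^2\beta_n/\gamma_n$.

Assume now that $\kappa>0$. For $n\le k\le n(T)$, the Gaussian process $\phi_nP_k/\sqrt{s_n}$ has bounded variances, and its increments have variance at most $C|t_{n,k}-t_{n,j}|$. By the inequalities of Dudley and Borell, its linear interpolations are tight, and its maximum has bounded exponential moments of every order. It differs from $D_k^*$ by a nonrandom factor $1+o(1)$.

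This gives (5), and it remains only to identify the finite-dimensional limits of $(B_{n,n(r)},D^*_{n(r)})$. If $\kappa=\infty$, the second component tends to zero.

Let $\kappa<\infty$. The increments of $r\mapsto\phi_ns_n^{-1/2}\sum_{j\le n(r)}c_j\eta_j$ converge to those of $B$. The increment over $[0,r]$ differs from $B_{n,n(r)}$ by $O(1/\phi_n)$ in $L^2$. For $k=n(r)$ and fixed $R>0$, the approximation of $P_k$ and (7) give, in $L^2$,
$$D_k^*=\frac{\phi_n}{\sqrt{s_n}}\sum_{n(-R)<j\le k}\frac{g_k}{g_j}\,\Phi_{k,j}\,c_j\eta_j+O(e^{-cR})+o(1).$$
Uniformly in this sum, $g_k/g_j\to1$ and $\Phi_{k,j}-e^{-(r-t_{n,j})M}\to0$, because $\gamma_n/(\phi_n^2\beta_n)\to\kappa/(2b^2)$. Letting $n\to\infty$, then $R\to\infty$, we obtain the joint limit $(B_r,\Delta_r)$. ∎

### 4.5. Proof of Lemma 3

Set $\psi_k=\mathbb P(\|U_k\|>\phi_k)$, $\ell_k=\phi_k(\|U_k\|-\phi_k)$ and $\omega_k=U_k/\|U_k\|$. Then $\ell_k$, $\omega_k$ and $\mathcal G_k$ are independent. The tail of the chi-square law gives $\psi_k\sim(\phi_k^2/2)^{d/2-1}e^{-\phi_k^2/2}/(d/2-1)!$, and
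$$\sum_{k\ge n}\beta_k\phi_k^2\psi_k\sim2p_n,\qquad\mathbb P(\ell_k>y)\sim\psi_ke^{-y},\qquad\mathbb P(\ell_k>-y')\le C\psi_ke^{y'}.\tag{10}$$
The second relation is locally uniform in $y$, and the third holds for all $y'\ge0$.

Cut $[n,\infty[$ into consecutive *blocks* $[l,l(T)]$, and each block into the $T$ *cells* $[l(i-1),l(i)]$. Let $k_1<k_2<\cdots$ be the right ends of all the cells. Across a cell starting at $k$, $\ln s_k$ increases by $(1+o(1))\phi_k^{-2}$, while $\phi_k$ and $\psi_k$ vary by factors $1+o(1)$. Hence $\sum_i\psi_{k_i}\sim2p_n$, and the corresponding sum over the blocks is equivalent to $2p_n/T$.

*Step 1: one block.* Let $[l,l']$ be a block, and write $\phi=\phi_{l'}$. For $k\in[l,l']$, we have $E_k=\{\|U_{l'}+x_k/\phi\|>\phi+y_k/\phi\}$, where
$$x_k=\phi\sqrt{s_{l'}}\Big(\bar\eta_k-\bar\eta_{l'}-\frac{D_k}{\phi_k\sqrt{s_k}}\Big)=(1+o(1))(B_{l,k}-B_{l,l'})-(1+o(1))D_k,$$
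$$y_k=\phi\sqrt{s_{l'}/s_k}\,(\phi_k+\delta/\phi_k)-\phi^2=\delta+\tfrac12(t_{l,l'}-t_{l,k})+o(1).$$
The $o(1)$ terms are nonrandom and uniform. The $x_k$ are $\mathcal G_{l'}$-measurable, and (5) shows that $\Xi=\max_k\|x_k\|$ has $\mathbb Ee^{2\Xi}$ bounded.

The quantity $\phi(\|U_{l'}+x/\phi\|-\phi)$ differs from $\ell_{l'}$ by at most $\|x\|$. It equals $\ell_{l'}+\omega_{l'}^\top x+o(1)$ when $\ell_{l'}$ and $x$ are bounded. By (10), the ratio
$$\mathbb P\Big(\bigcup_{k=l}^{l'}E_k\,\Big|\,\mathcal G_{l'},\omega_{l'}\Big)\Big/\psi_{l'}$$
is therefore at most $Ce^\Xi$. It equals $\max_k\exp(\omega_{l'}^\top x_k-y_k)+o(1)$, uniformly for bounded $\Xi$. Taking expectations,
$$\mathbb P\Big(\bigcup_{k=l}^{l'}E_k\Big)=\psi_{l'}\big(e^{-\delta}\mathcal H_l(D,T)+o(1)\big).\tag{11}$$
Summing over the blocks gives the upper bound in Part 1.

Apply the same representation to the cell ending at $k_i$. An exit in this cell forces $\ell_{k_i}>-\Xi-|\delta|-1$. Hence, for fixed $L$ and large $n$,
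$$\mathbb P(\text{exit in this cell},\ |\ell_{k_i}|>L)\le C\psi_{k_i}\big(e^{-L}+\mathbb E[e^\Xi;\ \Xi>L-|\delta|-1]\big)\le Ce^{-L}\psi_{k_i},\tag{12}$$
where $C$ depends on neither $L$ nor $T$.

*Step 2: two cells.* Let $\mathcal I$ be a compact interval, and set $S_i=\{\ell_{k_i}\in\mathcal I\}$. We claim that, uniformly in $i$ and $j_0\ge1$,
$$\sum_{j\ge i+j_0}\mathbb P(S_j\mid S_i)\le Ce^{-cj_0}+o(1),\tag{13}$$
where $c$ and $C$ depend on $\mathcal I$ only through its length $|\mathcal I|$.

Write $U_{k_j}=\varrho U_{k_i}+\sqrt{1-\varrho^2}\,\eta$, where $\varrho^2=s_{k_i}/s_{k_j}$ and $\eta$ is standard Gaussian and independent of $U_{k_i}$.

If $\varrho\le\phi_{k_j}^{-2}$, then $\varrho\|U_{k_i}\|\le2/\phi_{k_j}$ on $S_i$. By (10), $\mathbb P(S_j\mid S_i)=O(\psi_{k_j})$, so these indices contribute $O(p_n)=o(1)$.

The other indices satisfy $s_{k_j}<\phi_{k_j}^4s_{k_i}$, so there are $O(\phi_{k_i}^3)$ of them. Set $w=2|\mathcal I|+1$ and $x=\sqrt{1-\varrho^2}\,\|U_{k_i}\|$. On $S_i\cap S_j$, for large $n$, we have $\|U_{k_j}\|^2\ge\|U_{k_i}\|^2-w$. This implies $\|\eta\|^2+2x\|\eta\|\ge x^2-w$, whence
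$$\|\eta\|\ge(\sqrt2-1)x-\sqrt w .$$
On $S_i$ we also have $x^2\ge c\min(j-i,\phi_{k_i}^2)$, as one sees by separating the cases $\varrho^2\ge1/2$ and $\varrho^2<1/2$. Thus $\mathbb P(S_j\mid S_i)\le C\exp\{-c\min(j-i,\phi_{k_i}^2)\}$, and (13) follows.

*Step 3: the lower bound.* Take $\mathcal I=[-L,L]$. For each block, intersect its exit event with the union of the events $S_i$ of its cells. By (12), this lowers the sum of the probabilities (11) by at most $Ce^{-L}p_n$.

By (13), the sum of $\mathbb P(S_i\cap S_j)$, over the cells $i$ of a given block $[l,l']$ and the cells $j$ of later blocks, is at most $(C_L+o(1))\psi_{l'}$. The constant $C_L$ does not depend on $T$. Bonferroni's inequality now gives the lower bound in Part 1, with $\epsilon_T=\inf_L(Ce^{-L}+2C_L/T)$.

*Step 4: Part 2.* Take $T=1$, $\delta=1$ and $\mathcal I=[-L-1,-L+1]$. Since
$$\|U_k-D_k/\phi_k\|\ge\phi_k+(\ell_k-\omega_k^\top D_k)/\phi_k,$$
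the event $S_i'=S_i\cap\{\omega_{k_i}^\top D_{k_i}<-L-2\}$ is contained in $E_{k_i}$.

Given $\omega_k$, the variable $\omega_k^\top D_k$ is centred Gaussian, and its variance tends to infinity in probability. By independence, $\mathbb P(S_i')\sim\mathbb P(S_i)/2$. Moreover, $\mathbb P(S_i)\ge2e^L\psi_{k_i}$ for large $n$.

Choose $j_0$, independently of $L$, such that $Ce^{-cj_0}\le1/4$ in (13). Bonferroni's inequality along the multiples of $j_0$ gives $\liminf\Pi_n(D,1)/p_n\ge e^L/j_0$. As $L$ is arbitrary, Part 2 follows. ∎

### 4.6. Proof of Lemma 4

We fix $\omega$ and drop the first index in $t_{n,k}$ and $B_{n,k}$. For $n\le k\le n'$, set
$$a_k^\pm=\max_{n\le j\le k}\exp\big\{\pm\omega^\top(B_j-D_j-B_k)-(t_k-t_j)/2\big\},\qquad a_k=\max(a_k^+,a_k^-).$$
The choice $j=k$ shows that $a_k^+a_k^-\ge1$. By the symmetry of $\omega$,
$$2\mathcal H_n(D,T)=\mathbb E(a_{n'}^++a_{n'}^-)\ge\mathbb Ea_{n'} .$$

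Let $\epsilon$ be the mesh of $(t_k)$, and set $\varrho=e^{-\epsilon/2}$ and $g(y)=y-\varrho\ln y$. The function $g$ is positive, and increasing on $[\varrho,\infty[$. For $t\ge0$, we have $g(\varrho e^t)-g(\varrho e^{-t})=2\varrho(\sinh t-t)\ge0$. Consequently,
$$y'\ge\max(y,\varrho^2/y)\quad\Longrightarrow\quad g(y')\ge g(y).$$

Choose, in a $\mathcal G_k$-measurable way, the sign for which $a_k=a_k^\pm$, and set
$$y=a_k\exp\{\mp\omega^\top(B_{k+1}-B_k)-(t_{k+1}-t_k)/2\}.$$
Then $a_{k+1}^\pm\ge y$, and $a_{k+1}^\mp\ge\varrho^2/y$ because $a_k^+a_k^-\ge1$. Hence
$$\mathbb E[g(a_{k+1})\mid\mathcal G_k]\ge\mathbb E[g(y)\mid\mathcal G_k]=g(a_k)+\varrho\,(t_{k+1}-t_k)/2 .$$
As $a_{n'}\ge1$, we obtain $\mathbb Ea_{n'}\ge\mathbb Eg(a_{n'})\ge\varrho\,t_{n'}/2$, and the last quantity tends to $T/2$. ∎

### 4.7. Proof of Theorem 2

For $M=mI$, projection on $\omega$ reduces (4) to $d=1$ and $\omega=1$. We set $x=1/\sqrt{2m}$.

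*Step 1: change of measure.* Set $v_r=\frac12+m\Delta_r$ and $X_r=\int_0^rv_t\,dt$. The exponent in (4) equals $X_r-\Delta_0-B_T-T/2$. Under the probability with density $\exp\{-\Delta_0-\frac1{4m}-B_T-\frac T2\}$, we have
$$v_0\sim\mathcal N(0,m/2),\qquad dv_r=-m(v_r+\tfrac12)\,dr+m\,dB_r',\tag{14}$$
where $B'$ is a Brownian motion independent of $v_0$. From now on $v$ has the law (14) on $[0,\infty[$. Thus $\mathcal H_{mI}(T)=e^{1/(4m)}\,\mathbb E\sup_{[0,T]}e^X$.

Stationarity of $\Delta$ under the original probability translates into
$$\mathbb E[e^{X_r}g(v_r)]=\mathbb Eg(v_0)\quad\text{for all }g\ge0.\tag{15}$$
By (15) and the Markov property, $\mathbb E\sup_{[1,T+1]}e^X=\mathbb E\sup_{[0,T]}e^X$. Moreover,
$$0\le\sup_{[0,T+1]}e^X-\sup_{[1,T+1]}e^X\le\exp\int_0^1|v_t|\,dt .$$
Set $S=\sup_{r\ge0}X_r$ and $S'=\sup_{r\ge1}X_r$. Dominated convergence identifies the limit of $\mathcal H_{mI}(T+1)-\mathcal H_{mI}(T)$, and gives
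$$\mathcal K(mI)=2e^{1/(4m)}\,\Theta,\qquad\text{where }\Theta=\mathbb E(e^S-e^{S'}).\tag{16}$$

*Step 2: approximation.* Let $J=2l+1$ be large, and set $u=\sqrt{m/(2J)}$. Replace $v$ by the sum of $J$ independent Markov chains on $\{-u,u\}$. Each starts from the uniform law, leaves $u$ at rate $(m+u)/2$, and leaves $-u$ at rate $(m-u)/2$. Let $\Theta_J$ be the corresponding value of $\Theta$. We check that $\Theta_J\to\Theta$.

The mean and covariance of $v$ converge to those of (14). Lindeberg's theorem and the bound $\mathbb E(X_r-X_t)^2\le C(r-t)^2$ then give the convergence in law of $X$ on compact intervals.

By Hoeffding's lemma, $\mathbb Ee^{2|v_r|}$ is bounded in $r$ and $J$. By Jensen's inequality, the variables $\exp\int_0^1|v_t|\,dt$ are thus uniformly integrable.

Finally, $X_r+r/2+(v_r-v_0)/m$ is a martingale with variance at most $2r$. The inequalities of Doob and Chebyshev give
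$$\mathbb P(X_r>-r/4\text{ for some }r\ge T)\le C/T,$$
uniformly in $J$. These three facts imply that $\Theta_J\to\Theta$.

*Step 3: the tail of $S$ for fixed $J$.* This step follows the argument of [1]. For one chain, the generator plus $q$ times the multiplication by the state has the eigenvalues
$$-\frac m2\pm\sqrt{\frac{m^2}4+u^2(q^2-q)} .$$
Let $f_j$ be the symmetrized tensor product of $J-j$ copies of the first eigenvector and $j$ copies of the second. It is a nonzero function of $v$. For $0\le j\le l$, its eigenvalue vanishes at $q=q_j$, where $1=q_0<q_1<\dots<q_l$ are defined by
$$q_j^2-q_j=2m\,\frac{Jj(J-j)}{(J-2j)^2}.$$
With this choice of $q$, the process $e^{q_jX_r}f_j(v_r)$ is a martingale. We may take $f_0(v)=\big(\frac{m+u}{m-u}\big)^{v/(2u)}$. For $q=1$, the uniform law is a left null vector, so (15) holds for the chains too.

For $y\ge0$, let $T_y=\inf\{r\,;\ X_r>y\}$. Since $X_r\to-\infty$, optional stopping gives, for every initial state $v$,
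$$\mathbb E_v[f_j(v_{T_y});\,T_y<\infty]=e^{-q_jy}f_j(v).$$
The state $v_{T_y}$ is one of the $l+1$ positive states. The restrictions of $f_0,\dots,f_l$ to these states are therefore nonzero. For $y>0$ they are eigenvectors of one matrix with distinct eigenvalues, so they form a basis. Writing $1=\sum_ja_jf_j$ on the positive states, we get
$$\mathbb P_v(S>y)=\sum_{j=0}^la_jf_j(v)e^{-q_jy}.\tag{17}$$

Starting from the top state $Ju$, the event $\{S\le y\}$ requires $l+1$ jumps by time $y/u$. Its probability is thus $O(y^{l+1})$ as $y\to0$. It follows that $\sum_ja_jf_j(Ju)Q(q_j)=Q(0)$ for every polynomial $Q$ of degree at most $l$. Taking $Q(q)=\prod_{j=1}^l(q_j-q)$, we obtain
$$a_0=\frac1{f_0(Ju)}\prod_{j=1}^l\frac{q_j}{q_j-1}.\tag{18}$$

We next relate $a_0$ to $\Theta_J$, by an identity of the kind used by Goldie [6]. By (17), there is a function $d_0$ such that, as $y\to\infty$,
$$\Psi(v,y):=\mathbb E_v\min(e^S,e^y)=a_0f_0(v)\,y+d_0(v)+o(1).$$
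By the Markov property, $\mathbb E\min(e^{S'},e^y)=\mathbb E[e^{X_1}\Psi(v_1,y-X_1)]$, and $X_1$ is bounded. We subtract this from $\mathbb E\Psi(v_0,y)$, use (15), and let $y\to\infty$. This gives
$$\Theta_J=a_0\,\mathbb E[X_1e^{X_1}f_0(v_1)]=a_0\int_0^1\mathbb E[v_re^{X_r}f_0(v_r)]\,dr=a_0\,\mathbb E[v_0f_0(v_0)].$$

*Step 4: the limit $J\to\infty$.* We have $f_0(v)=\exp\{(1/m+O(u^2))v\}$. Hence $\mathbb E[v_0f_0(v_0)]\to\frac12e^{1/(4m)}$, and $\ln f_0(Ju)=x\sqrt J+o(1)$. In view of (16),
$$\mathcal K(mI)=e^{x^2}\lim_{J\to\infty}a_0 .$$

Set $\varphi(t)=(1-2t)/\sqrt{t(1-t)}$. For $1\le j\le l$,
$$\ln\frac{q_j}{q_j-1}=2\operatorname{arsinh}\frac{y_j}2,\qquad\text{where } y_j=\frac1{\sqrt{q_j^2-q_j}}=\frac x{\sqrt J}\,\varphi\Big(\frac jJ\Big)\le\frac x{\sqrt j}.$$
For fixed $j$, $y_j\to x/\sqrt j$. Since $0\le y-2\operatorname{arsinh}(y/2)\le y^3/24$, the sum $\sum_{j\le l}[y_j-2\operatorname{arsinh}(y_j/2)]$ converges to the series in (3).

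The function $\varphi(t)-t^{-1/2}$ has bounded variation on $]0,1/2]$, and its integral there is $1-\sqrt2$. Moreover, $\sum_{j\le l}j^{-1/2}=2\sqrt l+\zeta(1/2)+O(l^{-1/2})$. Hence
$$\sum_{j=1}^ly_j=x\sqrt J+\zeta(\tfrac12)\,x+o(1).$$
The terms $x\sqrt J$ cancel in (18), which proves Part 1.

*Step 5: Part 2.* We use the following comparison (see Vitale [21] and Dębicki [2]). If $V$ and $V'$ are continuous centred Gaussian processes on $[0,T]$ with $\mathbb E(V_r-V_t)^2\le\mathbb E(V'_r-V'_t)^2$ for all $r,t$, then
$$\mathbb E\sup_r e^{V_r-\mathbb EV_r^2/2}\le\mathbb E\sup_re^{V'_r-\mathbb EV_r'^2/2}.$$
On finite sets, this follows by Gaussian interpolation applied to $g(y)=(\sum_ie^{qy_i})^{1/q}$, $q\ge1$, and by letting $q\to\infty$. Indeed, $\sum_j\partial_{ij}g=\partial_ig$, and $\partial_{ij}g\le0$ for $i\ne j$.

We may assume that $M=\operatorname{diag}(m_1,\dots,m_d)$. Given $\omega$, with coordinates $\omega^{(i)}$, the process $V_r=\omega^\top(B_r-\Delta_r-B_T)$ satisfies
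$$\mathbb EV_r^2=T-r+\sum_i\frac{(\omega^{(i)})^2}{2m_i},\qquad\mathbb E(V_{r+t}-V_r)^2=\sum_i(\omega^{(i)})^2\Big(t-\frac{1-e^{-m_it}}{m_i}\Big).$$
The last expression increases with each $m_i$. Comparing with the process associated with $m_+I$, we obtain
$$\mathcal K(M)\le\exp\Big\{\frac1{4m_-}-\frac1{4m_+}\Big\}\,F\Big(\frac1{\sqrt{2m_+}}\Big).$$
Since $\ln F(x)\le x^2+\zeta(1/2)x$ and $m_-\le m_+$, Part 2 follows. ∎
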